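# Mean Field from Negative Tree Weights: A Cross-Ratio Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ihler showed that tree reweighted belief propagation with negative weights becomes structured mean field, on any *v*-acyclic subgraph, as the weights diverge. We give a short and complete proof. Stationarity determines the cross ratios of each pairwise belief, and one summation then shows that the beliefs on edges outside the subgraph are nearly independent. No Lagrange multipliers or messages are needed. The proof identifies the two free energies and the two fixed point equations up to an error $O(1/\beta)$, where $\beta$ is the magnitude of the total negative weight. This rate is sharp.

## 1 INTRODUCTION

The log partition function of a Markov random field is hard to compute, and variational methods replace it by tractable bounds. Structured mean field gives a lower bound by optimizing over distributions on a subgraph (Saul and Jordan, 1995). Tree reweighted belief propagation (TRBP) gives an upper bound by combining trees with positive weights (Wainwright et al., 2005).

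Liu and Ihler (2010) connected the two. They observed that TRBP gives a lower bound when all weights but one are negative. Their Theorem 7.1 states that, for a suitable family of trees, this *negative TRBP* is equivalent to structured mean field in the limit of infinite weights.

Their argument keeps the leading term of a derivative of the free energy, concludes that certain mutual informations vanish, and leaves the identification of the free energies to the reader. Completing it along those lines requires control of the neglected terms, including the multipliers of the consistency constraints. It also requires a rate, because each vanishing mutual information is multiplied by a diverging weight. The usual argument for penalty methods does not help, since the penalty has the wrong sign.

We avoid these difficulties by varying four entries of one pairwise belief while keeping its marginals fixed. This gives an exact equation with no multipliers, and summing that equation gives both independence and the rate. Everything concluded in the original argument follows from these two steps, for arbitrary finite state spaces. Averaging the same equation then matches the fixed points.

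Section 2 defines the two methods, and Section 3 records their fixed point equations. The theorem is proved in Section 4. Section 5, on which that proof does not depend, treats the lower bound and its optimal value. Related work, an example and conclusions occupy Sections 6–8.

## 2 BACKGROUND

Let $G=(V,E)$ be a finite simple graph with a finite-valued variable $x_i$ at each node. The model is $p(x)=\exp(\theta(x)-\Phi(\theta))$, where
$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{(i,j)\in E}\theta_{ij}(x_i,x_j),\qquad \Phi(\theta)=\log\sum_x e^{\theta(x)},$$
and the tables $\theta_i,\theta_{ij}$ are real-valued.

*Beliefs* $\tau$ are positive probability tables $\tau_i,\tau_{ij}$ such that $\tau_{ij}$ has marginals $\tau_i$ and $\tau_j$. For an edge $e=(i,j)$ we write
$$\rho_e=\frac{\tau_e}{\tau_i\tau_j},\qquad I_e=\sum\tau_e\log\rho_e,\qquad H_i=-\sum\tau_i\log\tau_i .$$
The pairing $\langle\tau,\theta\rangle$ averages each table of $\theta$ against the corresponding belief and adds the results.

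For a forest $T\subseteq E$, let $\mathcal A(T)$ be the space of sums of tables on the nodes of $G$ and the edges of $T$. Let $\mathcal Q(T)$ be the set of positive distributions $q$ with $\log q\in\mathcal A(T)$. We use the standard forest factorization (Wainwright and Jordan, 2008): the function
$$\tau^T=\prod_{i\in V}\tau_i\prod_{e\in T}\rho_e$$
is a distribution whose marginals on $V$ and $T$ are those of $\tau$, and every $q\in\mathcal Q(T)$ has this form.

### 2.1 NEGATIVE TRBP

Given forests $T_r$ with weights $w_r$ summing to one, let $\mu_e$ be the total weight of the forests that contain $e$. TRBP seeks beliefs at which the free energy $F$ is stationary, where
$$-F(\tau)=\langle\tau,\theta\rangle+\sum_{i\in V}H_i-\sum_{e\in E}\mu_eI_e . \tag{1}$$
This is the description used in Liu and Ihler's proof. Section 5 checks that it agrees with their other two descriptions.

**Definition 2.1** (Bouchard-Côté and Jordan, 2009). *A forest $T\subseteq E$ is v-acyclic if each edge of $K=E\setminus T$ joins two different components of $(V,T)$.*

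Fix such a forest, with $K\ne\emptyset$, and numbers $v_e>0$ for $e\in K$ that sum to one. Liu and Ihler give weight $1+\beta$ to $T$ and weight $-\beta v_e$ to each forest $T\cup\{e\}$. Thus
$$\mu_e=1\quad(e\in T),\qquad \mu_e=-\beta v_e\quad(e\in K). \tag{2}$$

### 2.2 STRUCTURED MEAN FIELD

Structured mean field maximizes $L(q)=\mathbb E_q[\theta-\log q]$ over $q\in\mathcal Q(T)$. Its fixed points are the stationary points of $L$.

Under $q=\tau^T$, the endpoints of each edge of $K$ are independent, and the entropy is $\sum_iH_i-\sum_{e\in T}I_e$. With the weights (2), therefore,
$$-F(\tau)-L(\tau^T)=\sum_{e=(i,j)\in K}\Big(\langle\tau_e-\tau_i\tau_j,\theta_e\rangle-\mu_eI_e\Big). \tag{3}$$

## 3 FIXED POINT CONDITIONS

The *cross difference* of an edge table $f$ is
$$Df(s,t,s',t')=f(s,t)+f(s',t')-f(s,t')-f(s',t).$$
For $q\in\mathcal Q(T)$ and $e=(i,j)\in K$, define
$$g_e(s,t)=\sum_{s',t'}q_i(s')q_j(t')\,D\theta_e(s,t,s',t').$$
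This table differs from $\theta_e$ by node terms and is bounded independently of $q$. It is *centered*: its average under $q$ over either argument is zero.

The following lemma puts the familiar fixed point equations of the two methods in a common form.

**Lemma 3.1.** *(i) For any edge weights, $\tau$ is stationary for $F$ if and only if, for some constant $c$,*
$$\theta=c+\sum_{i\in V}\log\tau_i+\sum_{e\in E}\mu_e\log\rho_e . \tag{4}$$
*In that case $c=-F(\tau)$.*

*(ii) A distribution $q\in\mathcal Q(T)$ is stationary for $L$ if and only if, for some constant $c$,*
$$\theta=c+\log q+\sum_{e\in K}g_e . \tag{5}$$
*In that case $c=L(q)$.*

*Proof.* (i) Put $R=\theta-\sum_i\log\tau_i-\sum_e\mu_e\log\rho_e$, so that $-F(\tau)=\langle\tau,R\rangle$. The derivative of $-F$ in a direction $\dot\tau$ is $\langle\dot\tau,R\rangle$, because the derivatives of $\log\tau_i$ and $\log\tau_e$ have mean zero under $\tau$. Take for $\dot\tau$ the difference between the marginals of point masses at $x$ and $x'$. Stationarity then gives $R(x)=R(x')$.

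Conversely, any beliefs $\sigma$ are the marginals of the signed measure
$$\Big(\prod_i\sigma_i\Big)\Big(1+\sum_{(i,j)\in E}\Big(\frac{\sigma_{ij}}{\sigma_i\sigma_j}-1\Big)\Big),$$
which has total mass one. So $R\equiv c$ implies $\langle\sigma,R\rangle=c$ for all $\sigma$. Hence the derivative vanishes and $-F(\tau)=c$.

(ii) For $h\in\mathcal A(T)$, the derivative of $L$ along $q_\varepsilon\propto qe^{\varepsilon h}$ at $\varepsilon=0$ is $\operatorname{Cov}_q(\theta-\log q,h)$. Each table of $h$ lies in one component of $T$, and that component misses an endpoint of any given $e\in K$. Averaging over this endpoint first gives $\mathbb E_q[g_eh]=0$. The derivative is therefore $\operatorname{Cov}_q(f,h)$, where $f=\theta-\log q-\sum_eg_e\in\mathcal A(T)$. It vanishes for all $h$, including $h=f$, exactly when $f$ is constant. Finally, $\mathbb E_qf=L(q)$. □

With the weights (2) and $q=\tau^T$, equation (4) reads
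$$\theta=c+\log q+\sum_{e\in K}\mu_e\log\rho_e . \tag{6}$$
This is (5) with $\mu_e\log\rho_e$ in place of $g_e$.

## 4 THE MEAN FIELD LIMIT

We now prove Theorem 7.1 of Liu and Ihler, spelling out the equivalence. Part (a) contains the conclusions of their argument, and its proof uses only (1)–(3). Parts (b) and (c) compare the fixed points in both directions. All $O(\cdot)$ bounds hold entrywise, with constants that depend only on the model and on $v$.

**Theorem 4.1.** *Let $T$ be v-acyclic and use the weights (2). As $\beta\to\infty$, negative TRBP is equivalent to structured mean field on $T$, in the following sense.*

*(a) At every stationary point $\tau$ of $F$,*
$$\tau_{ij}=\tau_i\tau_j\,\big(1+O(1/\beta)\big)\quad\text{for }(i,j)\in K,\qquad -F(\tau)=L(\tau^T)+O(1/\beta).$$

*(b) At every such point, $q=\tau^T$ satisfies the mean field equation (5) up to $O(1/\beta)$. These distributions stay in a compact subset of $\mathcal Q(T)$, and all their limit points are mean field fixed points.*

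*(c) Every mean field fixed point $q$ extends to beliefs $\tau$, with $\tau^T=q$, that satisfy the TRBP equation (6) up to $O(1/\beta)$, with $c=L(q)$.*

*Proof.* (a) Fix $e=(i,j)\in K$. Add $\varepsilon$ to the entries $(s,t),(s',t')$ of $\tau_e$ and subtract it from $(s,t'),(s',t)$. The marginals do not change, so stationarity of (1) gives
$$\mu_e\,D\log\tau_e=D\theta_e . \tag{7}$$
(If $s=s'$ or $t=t'$, both sides are zero.) Hence
$$\tau_e(s,t)\,\tau_e(s',t')=\big(1+O(1/\beta)\big)\,\tau_e(s,t')\,\tau_e(s',t).$$
Summing these positive terms over $s'$ and $t'$ gives $\tau_e(s,t)=(1+O(1/\beta))\,\tau_i(s)\tau_j(t)$. Since $\log\rho\le\rho-1$,
$$0\le I_e\le\sum\tau_e(\rho_e-1)=\sum\tau_i\tau_j(\rho_e-1)^2=O(1/\beta^2).$$
Every term on the right of (3) is thus $O(1/\beta)$.

(b) By (a), $\log\rho_e=\rho_e-1+O(1/\beta^2)$. Also $D\log\tau_e=D\log\rho_e$, so (7) becomes $D\theta_e=\mu_eD\rho_e+O(1/\beta)$. Average this against $\tau_i(s')\tau_j(t')$. As $\rho_e$ has mean one in each argument, we obtain
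$$g_e=\mu_e(\rho_e-1)+O(1/\beta)=\mu_e\log\rho_e+O(1/\beta).$$
This turns (6) into (5), up to $O(1/\beta)$. In particular the differences $\log q(x)-\log q(x')$ are bounded, which gives compactness. The tables $g_e$ are continuous in $q$, so (5) holds exactly at every limit point.

(c) Use the marginals of $q$ on $V$ and $T$, and put $\tau_e=q_iq_j(1+g_e/\mu_e)$ for $e\in K$. These tables have the right marginals because $g_e$ is centered, and they are positive for large $\beta$. Now $\mu_e\log\rho_e=g_e+O(1/\beta)$, which turns (5) into (6). □

Naïve mean field is the case $T=\emptyset$.

By Lemma 3.1, the beliefs in (c) are exactly stationary once each $\theta_e$, $e\in K$, is changed by $\mu_e\log\rho_e-g_e=O(1/\beta)$. For strict local maxima, the model need not be changed.

**Corollary 4.2.** *Every strict local maximum $q^*$ of $L$ on $\mathcal Q(T)$ is a limit, as $\beta\to\infty$, of distributions $\tau^T$ with $\tau$ stationary for $F$.*

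*Proof.* Let $L_\beta(q)$ be the minimum of $-F(\tau)$ subject to $\tau^T=q$. In each free table $\tau_e$, $e\in K$, the objective is an affine function plus $|\mu_e|\sum\tau_e\log\tau_e$. The minimizer is therefore unique and positive, and it is smooth in $q$ by the implicit function theorem. The proof of (a) used stationarity only in these tables, so $L_\beta\to L$ uniformly. On any sufficiently small closed ball about $q^*$, the maximum of $L_\beta$ is then interior for large $\beta$. By the chain rule, the corresponding $\tau$ is stationary for $F$. □

## 5 THE LOWER BOUND

Consider any forests $T_0,\dots,T_n$ covering $E$, with weights that sum to one and satisfy $w_r<0$ for $r\ge1$. For a decomposition $\theta=\sum_r\theta^r$ with $\theta^r\in\mathcal A(T_r)$, Liu and Ihler's bound is
$$\Psi=\sum_rw_r\Phi(\theta^r/w_r).$$
The distributions $p_r\propto\exp(\theta^r/w_r)$ satisfy, by definition,
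$$\theta=\Psi+\sum_rw_r\log p_r . \tag{8}$$

**Proposition 5.1.** *Every such decomposition satisfies $\Psi\le L(p_0)\le\Phi(\theta)$. For the forests and weights of Section 2.1, the supremum of $\Psi$ over decompositions tends to $\sup_{\mathcal Q(T)}L$ as $\beta\to\infty$.*

*Proof.* Averaging (8) under $p_0$ gives
$$L(p_0)-\Psi=\sum_{r\ge1}|w_r|\,\mathrm{KL}(p_0\|p_r)\ge0 .$$
Also $\Phi(\theta)-L(p_0)=\mathrm{KL}(p_0\|p)\ge0$.

For the limit, fix $q\in\mathcal Q(T)$ and write $\theta-\log q=\sum_{e\in K}h_e$ with $h_e\in\mathcal A(T\cup\{e\})$. Assign $(1+\beta)\log q$ to $T$ and $\mu_e\log q+h_e$ to $T\cup\{e\}$. Then
$$\Psi=\sum_{e\in K}\mu_e\log\mathbb E_q\exp(h_e/\mu_e)\longrightarrow\sum_{e\in K}\mathbb E_qh_e=L(q).$$
Together with $\Psi\le L(p_0)$, this proves the claim. □

Liu and Ihler also describe negative TRBP through the stationary points of $\Psi$ and through message passing. Both descriptions reduce to (4), so Theorem 4.1 covers them.

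*Stationary points of $\Psi$.* The derivatives of $\Psi$ in the tables of $\theta^r$ are the marginals of $p_r$. Stationarity therefore means that $p_r=\tau^{T_r}$ for common beliefs $\tau$, and (8) becomes (4). Conversely, (4) yields the stationary decomposition $\theta^r=w_r(c+\log\tau^{T_r})$, for which $\Psi=c=-F(\tau)$. In particular, every stationary value of $-F$ is a lower bound on $\Phi(\theta)$.

*Message passing.* For nonzero $\mu_{ij}$, positive messages $m_{ij}(x_j)$ form a fixed point when the tables
$$\tau_i\propto e^{\theta_i}\prod_km_{ki},\qquad \tau_{ij}\propto\tau_i\tau_j\Big(\frac{e^{\theta_{ij}}}{m_{ij}m_{ji}}\Big)^{1/\mu_{ij}}$$
are consistent. These tables satisfy (4), because the messages cancel. Conversely, (4) forces $\theta_{ij}-\mu_{ij}\log\rho_{ij}$ to have zero cross difference. It can thus be written as $\log m_{ji}(x_i)+\log m_{ij}(x_j)$, and substituting into (4) gives the formula for $\tau_i$.

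## 6 OTHER RELATED WORK

The limit theorem, the choice of forests and the bound $\Psi\le\Phi$ are due to Liu and Ihler (2010), who developed related bounds from Hölder's inequality in Liu and Ihler (2011). Naïve mean field had earlier appeared as a limit of fractional belief propagation (Wiegerinck and Heskes, 2003). It is also the case $\alpha=0$ of $\alpha$-divergence message passing (Minka, 2005). Minka obtains lower bounds for negative $\alpha$ as well, and Proposition 5.1 is close to his argument by power means.

The closest rigorous analogue of Theorem 4.1(a) that we know is Lemma 1 of Cseke and Heskes (2011). It concerns Gaussian models, positive weights and naïve mean field, and it is proved by solving explicitly for the edge covariances. Those authors also show that a local optimum persists near the limit, as in Corollary 4.2. For general discrete tables no such closed form is available, and the summation in (a) takes its place.

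The ingredients of our proof are classical. Equation (4) is the reparameterization property of Wainwright et al. (2003, 2005). Equation (5) is a form of the usual structured mean field equation (Bouchard-Côté and Jordan, 2009). For binary variables, (7) is the odds ratio equation solved by Welling and Teh (2001); see Weller (2015) for general edge weights. Controlling a positive matrix by its cross ratios is familiar from Birkhoff (1957). The centered table $g_e$ also appears in the large-regularization expansion of entropic optimal transport (Peyré, 2025). Our contribution is to combine these facts into a short proof of the structured limit that is uniform over all stationary points.

## 7 EXAMPLE

Take a single edge with $x_1,x_2\in\{-1,1\}$, $\theta=Jx_1x_2$, $J\ne0$ and $T=\emptyset$. Uniform node beliefs together with
$$\rho_{12}=1-x_1x_2\tanh(J/\beta)$$
satisfy (6) with $c=2\log2-\beta\log\cosh(J/\beta)$. Since $L(\tau^T)=2\log2$,
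$$L(\tau^T)+F(\tau)=\frac{J^2}{2\beta}+O(1/\beta^3).$$
Neither rate in Theorem 4.1(a) can therefore be improved.

## 8 CONCLUSION

The mean field limit of negative TRBP rests on equation (7). Summing its multiplicative form makes the omitted edges nearly independent and identifies the free energies. Averaging its additive form identifies the fixed point equations. The proof of Theorem 4.1 never uses the sign of $\mu_e$, so the nonconvexity introduced by negative weights plays no part in the limit.

## References

G. Birkhoff (1957). Extensions of Jentzsch's theorem. *Transactions of the AMS* 85.

A. Bouchard-Côté and M. I. Jordan (2009). Optimization of structured mean field objectives. *UAI*. arXiv:1205.2658.

B. Cseke and T. Heskes (2011). Properties of Bethe free energies and message passing in Gaussian models. *JAIR* 41, 1–24.

Q. Liu and A. Ihler (2010). Negative tree reweighted belief propagation. *UAI*. arXiv:1203.3494.

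Q. Liu and A. Ihler (2011). Bounding the partition function using Hölder's inequality. *ICML*.

T. Minka (2005). Divergence measures and message passing. Microsoft Research report MSR-TR-2005-173.

G. Peyré (2025). Optimal transport for machine learners. arXiv:2505.06589.

L. Saul and M. I. Jordan (1995). Exploiting tractable substructures in intractable networks. *NIPS* 8.

M. J. Wainwright, T. Jaakkola and A. Willsky (2003). Tree-based reparameterization framework for analysis of sum-product and related algorithms. *IEEE Transactions on Information Theory* 49.

M. J. Wainwright, T. Jaakkola and A. Willsky (2005). A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory* 51.

M. J. Wainwright and M. I. Jordan (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1, 1–305.

A. Weller (2015). Bethe and related pairwise entropy approximations. *UAI*.

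M. Welling and Y. W. Teh (2001). Belief optimization for binary networks: a stable alternative to loopy belief propagation. *UAI*.

W. Wiegerinck and T. Heskes (2003). Fractional belief propagation. *NIPS* 15.
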